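\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\expit}{\operatorname{expit}}

\title{Multiple Splitting With Complex Weights and the Critical Dimension for Inference From Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for a contrast of a $k$-dimensional parameter defined by estimating equations in which each of $n$ observations involves a bounded number of linear predictors. This class includes generalized linear models, quantile regression, instrumental variables and inverse probability weighting. We replace the sampling indicators of multiple splitting by complex random weights, which cancel the bias of the fitted model to all orders. Given an initial estimate with the usual rate, the resulting estimator is computable in polynomial time and is asymptotically normal with the classical sandwich variance. This holds for $k\log n=o(n)$ if the score is analytic. It holds for $k\log n=o(n^{1-1/s})$ if the conditional mean of the score has smoothness $s$, even when the score itself is discontinuous. Over designs with bounded covariates, the first condition is sharp in order and the second is sharp up to logarithms, among all estimators. Under sub-Gaussian designs, sample splitting supplies the initial estimate and allows the model to be selected from the data.
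\end{abstract}

\section{Introduction}

Regression analyses of genetic and medical data often adjust for many covariates, even after variable selection. \citet{vn} select a generalized linear model (GLM) on one subsample and fit it on another. In their simulations the maximum likelihood estimator (MLE) of the selected model is badly biased, and averaging over splits leaves the bias in place. They use the debiased lasso of \citet{xia} instead, and prove normality for models with fewer than about $n^{1/3}$ covariates. This raises a question that concerns any nonlinear fitting method: how large can the fitted model be before root-$n$ inference becomes impossible?

Classical theory stops at $k\approx n^{1/2}$, where a bias of order $k/n$ overtakes the standard error \citep{portnoy,heshao}. The general theory of \citet{xia} also requires $k^2=o(n)$, and the normal approximations for quantile regression in \citet{heshao} and \citet{conquer} stay below this level. The jackknife goes further \citep{cjm}. For estimating functions with three derivatives, \citet{lin} showed that it is valid up to $k\approx n^{2/3}$, apart from logarithms.

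Larger dimensions have been reached with additional structure. \citet{sur} and \citet{clm} treat $k$ proportional to $n$ for Gaussian and related designs. Corrections of higher order are available for panel data \citep{dj}, parametric conditional likelihoods \citep{bjw}, and doubly robust functionals \citep{robins,lmnr}. For functionals of smoothness $s$, the threshold $n^{1-1/s}$ was found by \citet{kz} in Gaussian shift models, and extended by \citet{kolt} to models with a suitable Gaussian approximation. These results do not give a dimension threshold for general regression estimating equations with an unknown data distribution.

We determine that threshold, exactly in order for analytic scores and up to logarithms for scores of finite smoothness. Our estimator averages the roots of estimating equations with complex random weights. It is asymptotically normal with the usual sandwich variance when
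\[
k\log n=o(n^{1-1/s}),
\]
where $s$ is the smoothness of the conditional mean of the score, and $s=\infty$ stands for an analytic score. It requires no likelihood, no sparsity and no knowledge of the covariate distribution. It does require an initial estimate, which sample splitting provides for convex losses and sub-Gaussian covariates. The values $s=2$ and $s=3$ recover the exponents $1/2$ and $2/3$. We also show, in a binary regression with bounded and uncorrelated covariates, that no estimator can improve the exponent for any $s$, or remove the logarithm for $s=\infty$.

Several ingredients have precedents. Imaginary noise was used to remove measurement error bias by \citet{stef} and \citet{ns}. Real random weights in estimating equations underlie the generalized bootstrap \citep{cb}, and smoothing a score with a higher order kernel is standard \citep{horowitz}. Our concentration argument is in the spirit of \citet{chatterjee}, and our lower bound uses moment matching priors, as in \citet{lns}. The step that we believe to be new is the choice of weights for which averaging performs an exact leave-one-out operation.

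\section{Methods}

We first view multiple splitting as a weighting scheme, and then introduce the new weights and the estimator.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a real or complex vector and $\|\cdot\|$ for the operator norm. Transposes are taken without conjugation. We write $a_n\ll b_n$ if $a_n/b_n\to0$.

There are $n\ge3$ independent observations, not necessarily identically distributed. Observation $i$ determines a matrix $X_i\in\R^{d\times k}$ and a score function $\psi_i:\R^d\to\R^d$. The estimating function is
\[
g_i(\beta)=X_i^T\psi_i(X_i\beta),\qquad \beta\in\R^k.
\]
The target is $\beta^0$, and $\theta_i=X_i\beta^0$ is the vector of true linear predictors. For a GLM with canonical link and mean function $\mu$, we have $d=1$, $X_i=x_i^T$ and $\psi_i(u)=y_i-\mu(u)$. The design may be fixed or random, and all quantities may change with $n$. We want a confidence interval for $a^T\beta^0$, where $|a|=1$.

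\subsection{Multiple splitting with complex weights}

Fitting a given model on a random half of the sample amounts to solving $\sum_i\zeta_ig_i(\beta)=0$ with weights $\zeta_i\in\{0,2\}$. These weights have mean one and second moment two, and the leading bias is proportional to the second moment. No real weight with mean one has second moment zero, but a complex weight can. Let
\begin{equation}\label{weights}
\zeta=2e^{\mathrm{i}\vartheta},\qquad \vartheta\text{ has density }\frac{1+\cos\vartheta}{2\pi}\text{ on }[-\pi,\pi].
\end{equation}
Then $E\zeta=1$ and $E\zeta^j=0$ for every $j\ge2$. By polynomial approximation,
\begin{equation}\label{loo}
E\{\zeta f(\zeta)\}=f(0)
\end{equation}
for every $f$ that is continuous on $\{|\zeta|\le2\}$ and holomorphic inside.

To see informally why this removes bias, let $z_t$ solve $\sum_i\zeta_i\{g_i(z)-(1-t)g_i(\beta^0)\}=0$. This path starts at $z_0=\beta^0$ and ends at the weighted root $z_1$. If $A_t$ is the weighted Jacobian, then
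\[
\frac{dz_t}{dt}=-\sum_{i=1}^n\zeta_iA_t^{-1}g_i(\beta^0).
\]
By (\ref{loo}), averaging the $i$th term over $\zeta_i$ replaces $\zeta_iA_t^{-1}$ with the inverse Jacobian of the fit that omits observation $i$. That matrix is independent of $g_i(\beta^0)$, so the term has mean zero. The main work in the proof is to show that the path stays where everything is holomorphic.

\subsection{The working score}

The method evaluates scores at complex arguments. If $\psi_i$ is analytic, we take the working score to be $\varphi_i=\psi_i$. Otherwise, for a smoothness level $s$ and a bandwidth $\rho\le1$, we take
\begin{equation}\label{smooth}
\varphi_i(w)=\rho^{-d}\int_{\R^d}K\Big(\frac{w-u}{\rho}\Big)\psi_i(u)\,du,\qquad
K(w)=\prod_{l=1}^d\sum_{j=0}^{\lceil s\rceil}\frac{(-1/2)^j}{j!}f_0^{(2j)}(w_l),
\end{equation}
where $f_0$ is the standard normal density. The kernel $K$ is entire and integrates to one. Its moments of orders $1,\ldots,\lceil s\rceil$ vanish, as its Fourier transform shows.

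\subsection{The estimator}\label{s:est}

Let $\widetilde\beta$ be a real initial estimate and let $R>0$ be a tuning radius. For $c\in\R^d$, let $\Pi_c$ be the projection of $\C^d$ onto the closed ball of radius $R$ about $c$. Extend the working score beyond this ball by
\[
\varphi_i(w;c)=\varphi_i(\Pi_cw)+\varphi_i'(c)(w-\Pi_cw).
\]
Put $\widehat J=n^{-1}\sum_iX_i^T\varphi_i'(X_i\widetilde\beta)X_i$ and proceed as follows.
\begin{enumerate}
\item For $b=1,\ldots,B$:
\begin{enumerate}
\item draw independent weights $\zeta_{b1},\ldots,\zeta_{bn}$ from (\ref{weights});
\item starting from $z=\widetilde\beta$, apply $\lceil\log_2n\rceil$ times the update
\begin{equation}\label{iter}
z\leftarrow z-\widehat J^{-1}\frac1n\sum_{i=1}^n\zeta_{bi}X_i^T\varphi_i(X_iz;X_i\widetilde\beta),
\end{equation}
and call the result $\widehat z_b$.
\end{enumerate}
\item Return $\widehat\beta=B^{-1}\sum_b\re\widehat z_b$ and
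$\widehat\sigma^2=n^{-1}\sum_i\{a^T\widehat J^{-1}X_i^T\varphi_i(X_i\widetilde\beta)\}^2$.
\end{enumerate}
The output is arbitrary if a step is undefined. The standard error of $a^T\widehat\beta$ is $\widehat\sigma/\sqrt n$.

For bounded $d$, the cost is $O(nk^2+Bnk\log n)$ operations and score evaluations. When $\widetilde\beta$ is the lasso in a canonical GLM, one update with all weights equal to one is the debiased lasso of \citet{xia}.

\subsection{The estimator after sample splitting}

Suppose there are $p$ candidate covariates, possibly with $p>n$. Split the sample into $\mathcal D_1$ and $\mathcal D_2$, of sizes $n_1$ and $n_2$. Use $\mathcal D_1$ to select a model $\widehat S$ and compute $\widetilde\beta$. Then apply Section \ref{s:est} to $\mathcal D_2$ with the covariates in $\widehat S$.

As in \citet{rwg}, the target $\beta^0(\widehat S)$ solves the population equations of the selected model. In a correctly specified GLM, it is the vector of true coefficients whenever $\widehat S$ contains all signal variables.

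\section{Theoretical Results}

We use the following assumptions, in which $M\ge2$ does not depend on $n$ and bounds on random quantities hold almost surely.
\begin{enumerate}
\item\label{a1} We have $d\le M$, $\|X_i\|^2\le Mk$ and $\|n^{-1}\sum_iEX_i^TX_i\|\le M$.
\item\label{a2} For every $i$, $Eg_i(\beta^0)=0$.
\item\label{a3} The derivative $J$ of $n^{-1}\sum_iEg_i(\beta)$ at $\beta^0$ satisfies $\|J^{-1}\|\le M$. The sandwich variance $\sigma^2=n^{-1}\sum_iE\{a^TJ^{-1}g_i(\beta^0)\}^2$ is at least $1/M$.
\item\label{a4} (Analytic score, written $s=\infty$.) The function $\psi_i$ extends holomorphically to $\{w\in\C^d:|w-\theta_i|<1/M\}$, and $|\psi_i|\le M$ there.
\item\label{a5} (Smoothness $s\in(1,\infty)$.) We have $|\psi_i|\le M$ on $\R^d$. There is a part $W_i$ of observation $i$, containing $X_i$, such that
\[
E\{|\psi_i(u)-\psi_i(v)|\mid W_i\}\le M|u-v|\quad\text{for all }u,v.
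\]
The function $m_i(u)=E\{\psi_i(u)\mid W_i\}$ has derivatives up to order $\lceil s\rceil-1$ bounded by $M$. Those of the highest order are H\"older with exponent $s+1-\lceil s\rceil$ and constant $M$.
\item\label{a6} The initial estimate satisfies $\max_i|X_i(\widetilde\beta-\beta^0)|=O_p(r_n)$, where $r_n\ge\sqrt{k\log n/n}$.
\end{enumerate}

Only one of Assumptions \ref{a4} and \ref{a5} is needed. Assumption \ref{a1} holds for bounded covariates whose second moment matrix has bounded eigenvalues. For a fixed design, Assumption \ref{a2} holds if the conditional moment model is correct. For identically distributed observations it only defines $\beta^0$, so the model may be misspecified. In Assumption \ref{a5}, one takes $W_i$ to be the whole observation for a smooth score, and $W_i=X_i$ for a discontinuous one. The initial estimate may depend on the same data, and its bias may be much larger than its standard error.

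The proofs of the four theorems below are in Appendices A through D. The first is a finite sample expansion stated directly in terms of the working score.

\begin{theorem}\label{t1}
(Linear expansion.) Let $0<\rho\le1$, $0\le\epsilon\le1$ and $M\ge2$. Suppose that $\varphi_i$ is holomorphic near $\{|w-\theta_i|\le\rho\}$ and real at real arguments. Put
\[
L_i=1+\sup_{|w-\theta_i|\le\rho}\|\varphi_i'(w)\|,\qquad J_\varphi=\frac1n\sum_iEX_i^T\varphi_i'(\theta_i)X_i.
\]
Assume that
\begin{itemize}
\item[(i)] $d\le M$, $\|X_i\|^2\le Mk$, $|\varphi_i(\theta_i)|\le M$ and $L_i\le M/\rho$;
\item[(ii)] $\|n^{-1}\sum_iEL_iX_i^TX_i\|\le M$ and $\|J_\varphi^{-1}\|\le M$;
\item[(iii)] there is $e_i\in\R^d$, determined by observation $i$, such that $|e_i|\le\epsilon$ and $\xi_i=X_i^T\{\varphi_i(\theta_i)-e_i\}$ has mean zero.
\end{itemize}
There are constants $c,C>0$, with $C$ and $1/c$ bounded by a fixed power of $M$, for which the following holds. If $C\sqrt{k\log n/n}\le R\le c\rho$ and $B\le n$, then there is an event $\mathcal G$ with
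\[
P(\mathcal G^c)\le Cn^{-6}+P\Big\{\max_i|X_i(\widetilde\beta-\beta^0)|>R/2\Big\}
\]
such that, for every unit vector $a\in\R^k$,
\[
E\Big[\one_{\mathcal G}\Big\{\sqrt n\,a^T(\widehat\beta-\beta^0)+\frac1{\sqrt n}\sum_ia^TJ_\varphi^{-1}\xi_i\Big\}^2\Big]
\le C\Big\{\frac1\rho\sqrt{\frac{k\log n}n}+n\epsilon^2+\frac1B\Big\}.
\]
\end{theorem}

The bound has no term of order $k^2/n$, the order of the squared standardized bias of the unweighted root. This leads to our main result.

\begin{theorem}\label{t2}
(Asymptotic normality up to the critical dimension.) Let Assumptions \ref{a1}--\ref{a3} and \ref{a6} hold, and let $B\to\infty$ with $B\le n$. Suppose that either
\begin{itemize}
\item[(a)] Assumption \ref{a4} holds and $r_n\ll R\ll1$, or
\item[(b)] Assumption \ref{a5} holds and $r_n\ll R\ll\rho\ll n^{-1/(2s)}$.
\end{itemize}
Then $\widehat\sigma/\sigma\to1$ in probability, and
\[
\frac{\sqrt n\,a^T(\widehat\beta-\beta^0)}{\widehat\sigma}\to N(0,1)
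\]
in distribution. When $r_n=\sqrt{k\log n/n}$, such tuning parameters exist whenever $k\log n=o(n^{1-1/s})$.
\end{theorem}

The next theorem shows that the restriction on $k$ applies to every estimator.

\begin{theorem}\label{t3}
(Impossibility beyond the critical dimension.) Let $k-1\le n/\log n$ be a power of two, and consider either of two cases:
\begin{itemize}
\item[(a)] $s=\infty$, $k-1\ge n/(2\log n)$ and $\delta_n=n^{-1/4}$;
\item[(b)] $1<s<\infty$ and $\delta_n=c_s\{k/(n\log n)\}^{s/2}$, for a suitable $c_s>0$.
\end{itemize}
For large $n$ there is a model $P(y=1\mid x)=\mu_n(x^T\beta)$ for i.i.d.\ observations, with $x\in\{-1,1\}^k$, $Exx^T=I$ and a known strictly increasing function $\mu_n$, that has the following properties. For every $\beta$ in
\[
\mathcal B_n=\big\{\beta:|x^T\beta|\le\sqrt{(k-1)\log n/n}\text{ almost surely}\big\},
\]
the score $y-\mu_n(u)$ satisfies Assumptions \ref{a1}--\ref{a3}, together with Assumption \ref{a4} in case (a) and Assumption \ref{a5} in case (b). The estimate $\widetilde\beta=0$ satisfies Assumption \ref{a6} with $r_n=\sqrt{k\log n/n}$. Nevertheless,
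\[
\liminf_{n\to\infty}\ \inf_{\check\beta_1}\ \sup_{\beta\in\mathcal B_n}P_\beta\big(|\check\beta_1-\beta_1|\ge\delta_n/2\big)\ge\frac12,
\]
where the infimum is over all estimators.
\end{theorem}

Thus root-$n$ estimation can be impossible for analytic scores when $k$ is of order $n/\log n$. For smoothness $s$, it can be impossible when $k\gg n^{1-1/s}\log n$. Our last theorem obtains Assumption \ref{a6} from sample splitting.

\begin{theorem}\label{t4}
(Inference after sample splitting.) Let the observations be i.i.d.\ with $d=1$, and suppose that $E\exp\{(v^Tx)^2/M^2\}\le2$ for all unit vectors $v$. Let $n_2/n$ be bounded away from zero.
\begin{itemize}
\item[(a)] Suppose that, with probability tending to one, the model and contrast selected from $\mathcal D_1$ satisfy Assumptions \ref{a1}--\ref{a3} and Assumption \ref{a4} or \ref{a5} with a fixed $s$, and
\[
\max\big\{|\widehat S|,\ n|\widetilde\beta-\beta^0(\widehat S)|^2\big\}\le k_n.
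\]
If $k_n\log n=o(n^{1-1/s})$ and the estimator is tuned as in Theorem \ref{t2} with $r_n=\sqrt{k_n\log n/n_2}$, then $\sqrt{n_2}\,a^T\{\widehat\beta-\beta^0(\widehat S)\}/\widehat\sigma\to N(0,1)$.
\item[(b)] Suppose that a prespecified model satisfies these assumptions with $k\log n=o(n^{1-1/s})$. Suppose also that $\psi_i$ is nonincreasing and satisfies Assumption \ref{a5} for some smoothness $s'>1$. Let $\widetilde\beta$ minimize the corresponding convex loss on $\mathcal D_1$. Then the conditions of part (a) hold for some $k_n$ and some $n_1=o(n)$, so the estimator attains the full sample variance $\sigma^2/n$.
\end{itemize}
\end{theorem}

\section{Examples and Limitations}

\paragraph{Generalized linear models.} The logit, probit, complementary log-log and multinomial logit scores satisfy Assumption \ref{a4} when the linear predictors and the number of categories are bounded. Theorem \ref{t2} allows $k=o(n/\log n)$. Under correct specification, $\sigma^2$ is the inverse information bound.

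In the setting of \citet{vn}, suppose that the lasso selects $O(s_0)$ variables including all $s_0$ signals, with the usual squared error $O(s_0\log p/n)$. For logistic regression, Theorem \ref{t4}(a) then needs only $s_0\log p\log n=o(n)$, whereas their estimation stage needs $s_0^3\log^2s_0=o(n)$. We make no new claim about when the lasso has these selection properties.

\paragraph{Quantile regression.} Take $\psi_i(u)=\tau-\one\{y_i\le u\}$ and $W_i=x_i$. Assumption \ref{a5} then asks that the conditional distribution function of $y$ have smoothness $s$ in $y$. No smoothness in $x$ is needed, and the conditional quantile need not be linear. Under Assumptions \ref{a1}--\ref{a3} and a sub-Gaussian design, Theorem \ref{t4}(b) gives intervals of the classical length for $k=o(n^{1-1/s}/\log n)$.

\paragraph{Instrumental variables and weighting.} Given instruments $v_i\in\R^k$, let $X_i$ have rows $v_i^T$ and $x_i^T$, and put $\psi_i(u)=(y_i-\mu(u_2),0)^T$. Then $g_i(\beta)=v_i\{y_i-\mu(x_i^T\beta)\}$. For the average effect of a binary treatment $t_i$ with logistic propensity score $\pi$, append the effect to the parameter vector. Let $X_i$ have rows $(x_i^T,0)$ and $(0,1)$, and put
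\[
\psi_i(u)=\Big(t_i-\pi(u_1),\ \frac{t_iy_i}{\pi(u_1)}-\frac{(1-t_i)y_i}{1-\pi(u_1)}-u_2\Big)^T.
\]
With i.i.d.\ data, bounded outcomes and strict overlap, Assumptions \ref{a2} and \ref{a4} hold. Theorem \ref{t2} then allows $o(n/\log n)$ covariates in the propensity score.

\paragraph{Limitations.} For finite $s$, a factor $\log^2n$ separates the two dimension thresholds. The lower bound is a worst case over bounded designs and over links in a fixed smoothness class. Particular links or designs, including Gaussian designs, can allow larger $k$. Outside Theorem \ref{t4}(b), the quality of the initial estimate is an assumption. We have not optimized the constants or studied the method numerically.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem 1: The linear expansion}

Replace $X_i$ by $X_i/\sqrt n$, $\xi_i$ by $\xi_i/\sqrt n$, the parameter by $z=\sqrt n(\beta-\beta^0)$, and $\varphi_i(\cdot)$ by $\varphi_i(\theta_i+\cdot)$. Averages then become sums and the true parameter is zero. Write
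\[
J=J_\varphi,\qquad h=Mk/n,\qquad \gamma=\sqrt{h\log n}/\rho,
\]
so that $\|X_i\|^2\le h$. We assume $C_0\sqrt{h\log n}\le R\le c_0\rho$, with $C_0\ge1$ large and $c_0$ small. Hence $n^{-1/2}\le\gamma\le c_0$, $h/\rho\le c_0^2$ and $h\le R/C_0$. All constants $C,C_1,C_2$ below are bounded by fixed powers of $M$ and do not depend on $c_0$ or $C_0$.

Condition (i) gives $|\varphi_i(w)|\le2M$ for $|w|\le\rho$. Cauchy's estimate gives
\begin{equation}\label{cauchy}
\|\varphi_i'(w)-\varphi_i'(w')\|\le2L_i|w-w'|/\rho,\qquad |w|,|w'|\le\rho/2.
\end{equation}

\subsection*{Existence of the path}

Put $D=\sum_i\zeta_iX_i^T\varphi_i'(0)X_i-J$ and $Q=\sum_iL_iX_i^TX_i$. Let $D_1$ be $D$ with all weights equal to one. We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. For independent centered $k\times k$ matrices with $\|Z_i\|\le\kappa$ and with $\|\sum EZ_iZ_i^*\|$ and $\|\sum EZ_i^*Z_i\|$ at most $v$, it states that
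\[
P\Big(\Big\|\sum_iZ_i\Big\|\ge u\Big)\le2k\exp\Big\{-\frac{u^2/2}{v+\kappa u/3}\Big\}.
\]
Each random summand $Z$ of $D$, $D_1$ or $Q$ has norm at most $2Mh/\rho$. Both $ZZ^*$ and $Z^*Z$ are bounded by $4(Mh/\rho)L_iX_i^TX_i$. After centering, we may therefore take $\kappa$ and $v$ to be $Ch/\rho$. It follows that
\[
\Ev=\{\|D\|\le C\gamma,\ \|D_1\|\le C\gamma,\ \|Q\|\le2M\}
\]
has probability at least $1-n^{-10}$.

Let $\Ev_i$ be the event that, after deleting their $i$th summands, $D$ has norm at most $1/(16M)$ and $Q$ has norm at most $2M$. For small $c_0$ we have $\Ev\subseteq\Ev_i$. On $\Ev_i$, whatever the values of observation $i$ and of $|\zeta_i|\le2$,
\begin{equation}\label{reg}
\|D\|\le1/(8M),\qquad\|Q\|\le3M.
\end{equation}

\begin{lemma}\label{l1}
Suppose that (\ref{reg}) holds, and that $|\zeta_i|\le2$ and $|c_i|\le R$ for all $i$. Put $\Phi_c(z)=\sum_i\zeta_iX_i^T\varphi_i(X_iz;c_i)$. Then $\Phi_c(z)-Jz$ is Lipschitz with constant $1/(4M)$. Consequently $\Phi_c$ is a bijection of $\C^k$ whose inverse is Lipschitz with constant $2M$.
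\end{lemma}

\begin{proof}
Projections onto balls are nonexpansive. By (\ref{cauchy}), the function $\varphi_i(w;c_i)-\varphi_i'(0)w$ therefore has Lipschitz constant at most $4L_iR/\rho$. For a unit vector $v$,
\[
\sum_iL_i|X_iv||X_i(z-z')|\le\|Q\||z-z'|.
\]
The required Lipschitz constant is thus at most $\|D\|+8\|Q\|R/\rho\le1/(4M)$. The last claim follows from $\|J^{-1}\|\le M$ and the contraction mapping theorem.
\end{proof}

Under (\ref{reg}), define $z_t$, for $0\le t\le1$, as the unique root of
\[
F_t(z)=\Phi_0(z)-\Phi_0(0)+t\sum_i\zeta_i\xi_i.
\]
Then $z_0=0$. The bound on $Q$ gives $|\sum_i\zeta_i\xi_i|\le C\sqrt n$, so $t\mapsto z_t$ is $C\sqrt n$-Lipschitz. Let $z_t^{(i)}$ be the root with $\zeta_i$ set to zero.

We need a norm that controls $X_iz$ without revealing observation $i$. To obtain one, generate the data as follows, which leaves their law unchanged. For each $i$, draw a pool of $n^{20}$ independent copies of observation $i$, and choose one uniformly at random. Define
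\[
\|z\|_*=\max|Xz|,
\]
where the maximum is over all matrices $X$ in all pools. Let $\mathcal F_i$ be generated by the pools and by the choices and weights with indices other than $i$. Then $\Ev_i$, $z_t^{(i)}$ and $\|\cdot\|_*$ are $\mathcal F_i$-measurable. Since $E(\xi_i\mid\mathcal F_i)$ is an average of $n^{20}$ independent centered vectors,
\begin{equation}\label{pool}
E|E(\xi_i\mid\mathcal F_i)|\le Cn^{-10}.
\end{equation}

On $\{\|z\|_*<R\}$ the projections are inactive. There $F_t$ is holomorphic, with Jacobian $A(z)=\sum_i\zeta_iX_i^T\varphi_i'(X_iz)X_i$. Under (\ref{reg}),
\begin{equation}\label{jac}
\|A(z)^{-1}\|\le2M,\qquad\|A(z)-J\|\le\|D\|+C\|z\|_*/\rho.
\end{equation}
Write $A_t=A(z_t)$. Whenever $\|z_t\|_*<R$, the implicit function theorem gives
\begin{equation}\label{ode}
\frac{dz_t}{dt}=-\sum_i\zeta_iA_t^{-1}\xi_i.
\end{equation}
We will also use the following consequence of (\ref{reg}):
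\begin{equation}\label{bessel}
\sum_i|v^T\xi_i|^2\le C|v|^2,\qquad v\in\C^k.
\end{equation}

\subsection*{Deleting one observation}

\begin{lemma}\label{l2}
Fix $t$ and put $\Delta_i=z_t^{(i)}-z_t$.
\begin{itemize}
\item[(a)] On $\Ev_i$, for any $|\zeta_i|\le2$, if $\min(\|z_t\|_*,\|z_t^{(i)}\|_*)\le R/2$, then $|\Delta_i|\le C\sqrt h$ and $\|\Delta_i\|_*\le Ch\le R/4$.
\item[(b)] On $\Ev\cap\{\|z_t\|_*\le R/2\}$, we have $\sum_i|v^T\Delta_i|^2\le C|v|^2$ for all $v\in\C^k$.
\end{itemize}
\end{lemma}

\begin{proof}
At any point with $\|z\|_*\le R$, the $i$th summand of $F_t(z)$ has the form $X_i^T\omega$ with $|\omega|\le C$. Evaluate one system at the root of the other, choosing a root with $\|z\|_*\le R/2$. Lemma \ref{l1} then gives (a).

For (b), we have $F_t(z_t^{(i)})=X_i^T\omega_i$ with $|\omega_i|\le C$. Taylor's formula and (\ref{cauchy}) give
\[
X_i^T\omega_i=A_t\Delta_i+\sum_jX_j^T\eta_{ji},\qquad|\eta_{ji}|\le2L_j|X_j\Delta_i|^2/\rho.
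\]
Put $\alpha_j=X_jA_t^{-T}v$. Then $\sum_jL_j|\alpha_j|^2\le C|v|^2$ and $v^T\Delta_i=\alpha_i^T\omega_i-\sum_j\alpha_j^T\eta_{ji}$. By (a), $\sum_jL_j|X_j\Delta_i|^2\le Ch$. The Cauchy--Schwarz inequality therefore yields
\[
\Big|\sum_j\alpha_j^T\eta_{ji}\Big|^2\le\frac{Ch}{\rho^2}\sum_jL_j|\alpha_j|^2|X_j\Delta_i|^2.
\]
Let $S=\max_{j\le n}\sum_i|X_j\Delta_i|^2$. Summing over $i$ gives
\[
\sum_i|v^T\Delta_i|^2\le C|v|^2(1+hS/\rho^2).
\]
Taking $v$ to be the rows of $X_j$ shows that $S\le Ch(1+hS/\rho^2)$. Since $h/\rho\le c_0^2$, this implies $S\le Ch$ for small $c_0$. Substituting this bound proves (b).
\end{proof}

\begin{lemma}\label{l3}
Let $Y_i\in\C^k$ be $\mathcal F_i$-measurable, with $|Y_i|\le\bar Y$ for a constant $\bar Y$. Suppose that $Y_i=0$ outside $\Ev_i\cap\{\|z_t^{(i)}\|_*\le R/2\}$. Then
\[
|E(\one_{\Ev}\zeta_iY_i^TA_t^{-1}\xi_i)|\le C\bar Yn^{-10},
\]
where the integrand is zero if $Y_i=0$. The same bound holds with $J$ in place of $A_t$.
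\end{lemma}

\begin{proof}
Suppose $Y_i\ne0$, and fix everything except $\zeta_i$. By Lemma \ref{l2}(a), $\|z_t\|_*\le3R/4$ for every $|\zeta_i|\le2$. By the holomorphic implicit function theorem and uniqueness of the root, $A_t^{-1}$ is continuous in $\zeta_i$ on this disc and holomorphic inside.

The integrand is bounded by $C\bar Y$, so dropping $\one_{\Ev}$ costs at most $C\bar Yn^{-10}$. Now integrate over $\zeta_i$ using (\ref{loo}). The result is $Y_i^T(A_t^{-1}|_{\zeta_i=0})\xi_i$. The factor multiplying $\xi_i$ is $\mathcal F_i$-measurable and has norm at most $2M\bar Y$, so (\ref{pool}) finishes the proof. The argument for $J$ is the same.
\end{proof}

\subsection*{Control of the linear predictors}

Let $\mathcal L$ list the vectors $\pm x$ and $\pm\mathrm ix$, where $x^T$ runs over all rows of all matrices in the pools. It has $4dn^{21}$ entries, each of norm at most $\sqrt h$. Define
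\[
w_x(z)=\frac{\exp(\lambda\re x^Tz)}{4dn^{31}},\qquad\Psi(z)=\sum_{x\in\mathcal L}w_x(z),\qquad\lambda=\sqrt{\frac{\log n}{C_1h}},
\]
where $C_1\ge1$ is fixed in the next proof. Then $\Psi(0)=n^{-10}$. Taking $C_0$ large after $C_1$ has been fixed, we have
\begin{equation}\label{level}
\Psi(z)\le6\quad\Longrightarrow\quad\|z\|_*\le C_2\sqrt{h\log n}\le R/2.
\end{equation}
Let $\chi(u)=\min\{1,(2-u)_+\}$ and $\Lambda(u)=\int_0^u\chi$. Note that $\Lambda(u)\ge\min(u,1)$ for $u\ge0$.

\begin{lemma}\label{l4}
For every $t\in[0,1]$, $P(\Ev\cap\{\Psi(z_t)\ge1/3\})\le Cn^{-7}$.
\end{lemma}

\begin{proof}
Put $Y(z)=\lambda\chi(\Psi(z))\sum_xw_x(z)x$, so that $|Y(z)|\le2\sqrt{\log n}$. On $\Ev$, (\ref{ode}) and (\ref{level}) give, for almost every $t$,
\[
\frac d{dt}\Lambda(\Psi(z_t))=-\re\sum_i\zeta_iY(z_t)^TA_t^{-1}\xi_i.
\]
If $Y(z_t)$ is replaced by $Y(z_t^{(i)})$ in the $i$th term, Lemma \ref{l3} bounds the expectation of the sum on $\Ev$ by $Cn^{-8}$. It remains to bound the cost of this replacement.

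Suppose that $Y(z_t)$ or some $Y(z_t^{(i)})$ is nonzero. Then $\Psi<2$ at that point. Lemma \ref{l2}(a) gives $\lambda|x^T\Delta_i|\le C\lambda h\le1$ for all $x\in\mathcal L$, so $\Psi(z_t)\le2e\le6$. By (\ref{level}), both parts of Lemma \ref{l2} now apply for every $i$. Write $w_x=w_x(z_t)$. Then
\[
|w_x(z_t^{(i)})-w_x|\le2\lambda w_x|x^T\Delta_i|.
\]
Since $\chi$ is $1$-Lipschitz and at most one,
\[
|\{Y(z_t)-Y(z_t^{(i)})\}^TA_t^{-1}\xi_i|
\le2\lambda^2\sum_{x\in\mathcal L}w_x|x^TA_t^{-1}\xi_i|\Big(|x^T\Delta_i|+\sum_{v\in\mathcal L}w_v|v^T\Delta_i|\Big).
\]
For $x,v\in\mathcal L$, (\ref{bessel}) and Lemma \ref{l2}(b) give $\sum_i|x^TA_t^{-1}\xi_i||v^T\Delta_i|\le Ch$. With $\Psi=\Psi(z_t)$, the total cost is therefore at most
\[
C\lambda^2h\,\Psi(1+\Psi)\one\{\Psi\le6\}\le C_1\lambda^2h\,\Lambda(\Psi)=(\log n)\Lambda(\Psi).
\]
Here $C$ does not depend on $\lambda$, and we take $C_1=42C$.

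Thus $U(t)=E\{\one_{\Ev}\Lambda(\Psi(z_t))\}$ satisfies
\[
U(t)\le n^{-10}+Cn^{-8}+\log n\int_0^tU(t')\,dt'.
\]
Gronwall's inequality gives $U(t)\le Cn^{-7}$, and Markov's inequality completes the proof.
\end{proof}

\subsection*{Linearization}

\begin{lemma}\label{l5}
Let $V_t=a^Tz_t+t\sum_i\zeta_ia^TJ^{-1}\xi_i$, where $|a|=1$. Then $E(\one_{\Ev}|V_1|^2)\le C\gamma$.
\end{lemma}

\begin{proof}
Let $V_t^{(i)}$ be $V_t$ with $\zeta_i=0$. Both are bounded by $C\sqrt n$ on $\Ev_i$. On $\Ev$, the function $t\mapsto\chi(\Psi(z_t))|V_t|^2$ is absolutely continuous and vanishes at zero.

The part of its derivative that comes from $\chi$ is bounded by $Cn^2$ and vanishes unless $1\le\Psi(z_t)\le2$. By Lemma \ref{l4}, its expectation is at most $Cn^{-5}$. By (\ref{ode}), the other part is
\[
2\re\sum_i\zeta_i\chi(\Psi(z_t))\overline{V_t}\,a^T(J^{-1}-A_t^{-1})\xi_i.
\]
In the $i$th term, replace $\chi(\Psi(z_t))\overline{V_t}$ by $\chi(\Psi(z_t^{(i)}))\overline{V_t^{(i)}}$. By Lemma \ref{l3}, the new sum has expectation at most $Cn^{-8}$ in absolute value.

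On $\{\Psi(z_t)\ge1/3\}$ the replacement costs at most $Cn^{3/2}$, which contributes at most $Cn^{-5}$ in expectation. On the complement, all the factors $\chi$ equal one, and the cost is at most
\[
4\Big(\sum_i|V_t-V_t^{(i)}|^2\Big)^{1/2}\Big(\sum_i|a^T(J^{-1}-A_t^{-1})\xi_i|^2\Big)^{1/2}.
\]
The first square root is at most $C$, by Lemma \ref{l2}(b) and (\ref{bessel}). The second is at most $C\gamma$, by (\ref{jac}), (\ref{bessel}) and (\ref{level}).

Integration over $t$ gives $E\{\one_{\Ev}\chi(\Psi(z_1))|V_1|^2\}\le C\gamma$. By Lemma \ref{l4}, removing $\chi$ adds at most $Cn^{-6}$.
\end{proof}

We can now prove Theorem \ref{t1}. Put $c_i=X_i\widetilde\beta$ in the rescaled coordinates. Let $\mathcal G$ be the event that $\max_i|c_i|\le R/2$ and that, for each of the $B$ draws, $\Ev$ holds and $\max_i|X_iz_1|\le R/2$. Lemma \ref{l4}, (\ref{level}) and a union bound give the stated probability.

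On $\mathcal G$, (\ref{cauchy}) gives
\begin{equation}\label{jhat}
\|\widehat J-J\|\le C(\gamma+R/\rho)\le1/(8M).
\end{equation}
By Lemma \ref{l1}, the update $z\mapsto z-\widehat J^{-1}\Phi_c(z)$ has Lipschitz constant at most $(8M/7)\cdot3/(8M)<1/2$. Its first step has length at most $C\sqrt n$. The last iterate is therefore within $Cn^{-1/2}$ of the root of $\Phi_c$.

Since $|X_iz_1-c_i|\le R$, no projection is active at $z_1$. Hence $\Phi_c(z_1)=\sum_i\zeta_iX_i^Te_i$, which has norm at most $C\sqrt n\epsilon$. By Lemma \ref{l1}, the last iterate is within $C(n^{-1/2}+\sqrt n\epsilon)$ of $z_1$.

Finally, apply Lemma \ref{l5} to each draw and use Jensen's inequality for their average. The remaining Monte Carlo error satisfies
\[
E\Big|\frac1B\sum_b\sum_i(\zeta_{bi}-1)a^TJ^{-1}\xi_i\Big|^2=\frac3B\sum_iE|a^TJ^{-1}\xi_i|^2\le\frac CB.
\]
Taking real parts and undoing the rescaling proves the theorem. \qed

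\section{Proof of Theorem 2: Asymptotic normality}

We return to the original scale. Constants may now depend on $M$ and $s$. We first verify the conditions of Theorem \ref{t1}, with a larger constant in place of $M$.

In case (a), take $\rho=1/(2M)$ and $e_i=0$. Cauchy's estimate bounds $L_i$ by a constant, and $J_\varphi=J$, so the conditions hold.

In case (b), the identity $\int K(w-v)\,dv=1$ extends to complex $w$ by analytic continuation. For $|w|\le1$ and real $v$, both $|K(w-v)|$ and $|\nabla K(w-v)|$ are at most $Ce^{-|v|^2/4}$. Subtracting $\psi_i(\theta_i)$ inside (\ref{smooth}) therefore gives
\[
\rho(L_i-1)+|\varphi_i(\theta_i)-\psi_i(\theta_i)|\le C\int e^{-|v|^2/4}|\psi_i(\theta_i+\rho v)-\psi_i(\theta_i)|\,dv.
\]
The right side is at most $C$, and its conditional mean given $W_i$ is at most $C\rho$. Hence
\begin{equation}\label{sm}
L_i\le C/\rho,\qquad E(L_i\mid W_i)\le C,\qquad E\{|\varphi_i(\theta_i)-\psi_i(\theta_i)|^2\mid W_i\}\le C\rho.
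\end{equation}
The function $E(\varphi_i\mid W_i)$ is the kernel smoothing of $m_i$. Taylor's formula and the vanishing moments of $K$ show that
\[
e_i=E\{\varphi_i(\theta_i)\mid W_i\}-m_i(\theta_i)
\]
satisfies $|e_i|\le C\rho^s$. The same argument applied to $m_i'$ gives $\|J_\varphi-J\|\le C\rho^{s-1}\to0$. Also $E\xi_i=Eg_i(\beta^0)=0$. Thus the conditions of Theorem \ref{t1} hold for large $n$, with $n\epsilon^2\le Cn\rho^{2s}\to0$.

In both cases $\sqrt{k\log n/n}\le r_n\ll R\ll\rho$. Theorem \ref{t1} gives
\[
\sqrt n\,a^T(\widehat\beta-\beta^0)=-\sum_iT_i+o_p(1),\qquad T_i=n^{-1/2}a^TJ_\varphi^{-1}\xi_i.
\]
The $T_i$ are independent, centered and bounded by $C\sqrt{k/n}\to0$. Moreover $\sum_iET_i^2=\sigma^2+o(1)$, using (\ref{sm}) in case (b). Since $1/M\le\sigma^2\le C$, the Lindeberg--Feller theorem gives $\sum_iT_i/\sigma\to N(0,1)$.

It remains to treat $\widehat\sigma$. The variance of $\sum_iT_i^2$ is at most $Ck/n$, so $\sum_iT_i^2=\sigma^2+o_p(1)$. On $\mathcal G$ we have $|\varphi_i(X_i\widetilde\beta)-\varphi_i(\theta_i)|\le CR/\rho$. The triangle inequality in $\R^n$, the bound on $Q$ and (\ref{jhat}) give
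\[
\Big|\widehat\sigma-\Big(\sum_iT_i^2\Big)^{1/2}\Big|\le C(\gamma+R/\rho+\epsilon)\to0.
\]
Hence $\widehat\sigma/\sigma\to1$ in probability. For the last statement, $\sqrt{k\log n/n}\ll n^{-1/(2s)}$ is equivalent to $k\log n\ll n^{1-1/s}$. \qed

\section{Proof of Theorem 3: The lower bound}

Put $N=k-1$ and let $H$ be an $N\times N$ Hadamard matrix. Let $x=(t,H_G)^T$, where $t$ is a uniform sign and $H_G$ is an independently and uniformly chosen row of $H$. Then $Exx^T=I$. Since $H$ is invertible, $x^T\beta=t\beta_1+\alpha_G$, where the group intercepts $\alpha_1,\ldots,\alpha_N$ can be chosen freely. Define
\[
r=\sqrt{N\log n/n}\le1,\qquad\ell=\lceil4\log n\rceil,\qquad b=\frac r{2\ell}.
\]
Take $\delta=n^{-1/4}$ in case (a) and $\delta=b^s/8$ in case (b). For large $n$ and suitable $c_s$, we have $\delta_n\le\delta\le b/8$. With $\expit(u)=e^u/(1+e^u)$, set
\[
\mu_n(u)=\expit\{u+\kappa\cos(\pi u/b)\},\qquad\kappa=\frac{\delta}{2\cos\{\pi\delta/(2b)\}}.
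\]

We first check the assumptions. Since $\pi\kappa/b\le1/4$, the function $\mu_n$ is strictly increasing. On $[-1,1]$, both $\mu_n'$ and $\mu_n(1-\mu_n)$ lie between positive constants. Assumptions \ref{a1}--\ref{a3} follow for all $\beta\in\mathcal B_n$, and Assumption \ref{a6} holds by the definition of $\mathcal B_n$.

In case (b), $\kappa\le b^s$, so $\kappa\cos(\pi u/b)$ has bounded H\"older norm of order $s$. Assumption \ref{a5} follows. In case (a), $b\ge1/(15\log n)$ for large $n$. On the strip $|\operatorname{Im}w|\le1/200$,
\[
|\kappa\cos(\pi w/b)|\le n^{-1/4+15\pi/200}\to0.
\]
Thus $\mu_n$ is holomorphic and uniformly bounded on this strip, which gives Assumption \ref{a4}.

Next we construct two priors. The points $u_j=jb-(-1)^j\delta/2$ satisfy
\[
\mu_n(u_j)=\expit(jb),\qquad u_{j+1}-u_j=b+(-1)^j\delta.
\]
Say that a group has type $j\in\{0,\ldots,\ell\}$ if its linear predictor is $u_j$ at $t=-1$ and $u_{j+1}$ at $t=1$. All even types have $\beta_1=(b+\delta)/2$, and all odd types have $\beta_1=(b-\delta)/2$. The first prior draws the group types independently, with probability $2^{1-\ell}\binom\ell j$ for each even $j$. The second does the same with odd $j$. Both are supported on $\mathcal B_n$, because $|u_j|\le(\ell+2)b\le r$ for $0\le j\le\ell+1$.

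Condition on the design. Since $n/N\ge\log n$, Chernoff's bound shows that every group has size at most $8n/N$, except with probability at most $n^{-7}$. Fix a group of size $m\le8n/N$. Let $P_w$ be the joint probability mass function of its responses when the logits are $w$ at $t=-1$ and $w+b$ at $t=1$. The two priors give laws for this group whose difference is
\begin{equation}\label{fd}
2^{1-\ell}\sum_{j=0}^\ell(-1)^j\binom\ell jP_{jb}.
\end{equation}

The vector $P_w$ is holomorphic for $|\operatorname{Im}w|<\pi$. If $|\operatorname{Im}w|\le r$, then
\[
|\expit(w)|+|1-\expit(w)|\le\frac1{\cos(r/2)}\le e^{r^2/4}.
\]
Hence $\|P_w\|_1\le e^{mr^2/4}\le n^2$. By Cauchy's estimate, the $\ell$th derivative of $P_w$ has $\ell_1$ norm at most $\ell!\,r^{-\ell}n^2$ at every real $w$. The sum in (\ref{fd}) is an $\ell$th finite difference with step $b$, so (\ref{fd}) has $\ell_1$ norm at most
\[
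2\Big(\frac{b\ell}{2r}\Big)^\ell n^2=2\cdot4^{-\ell}n^2\le2n^{-3}.
\]

Given the design, the groups are independent under either prior. Summing over the $N\le n$ groups shows that the total variation distance between the two laws of the data tends to zero. The two values of $\beta_1$ differ by $\delta$, so no estimate is at distance less than $\delta/2$ from both. The two error probabilities therefore sum to at least $1-o(1)$. \qed

\section{Proof of Theorem 4: Inference after sample splitting}

For (a), condition on a value of $\mathcal D_1$ at which the stated conditions hold. The vector $\widetilde\beta-\beta^0(\widehat S)$ is then fixed and has norm at most $\sqrt{k_n/n}$. The sub-Gaussian condition and a union bound give
\[
\max_{i\in\mathcal D_2}|x_{i,\widehat S}^T\{\widetilde\beta-\beta^0(\widehat S)\}|\le C\sqrt{k_n\log n/n}
\]
with conditional probability at least $1-1/n$. Thus Assumption \ref{a6} holds. Theorem \ref{t2} applies along every sequence of such values of $\mathcal D_1$, so the normal approximation is uniform over them. Integrating over $\mathcal D_1$ proves (a).

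For (b), put $l_i(v)=-\int_0^{x_i^Tv}\psi_i(\theta_i+u)\,du$. This is the convex loss at $\beta^0+v$ minus its value at $\beta^0$. It is an $M$-Lipschitz function of $x_i^Tv$. Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt} give, with independent uniform signs $\varepsilon_i$,
\[
E\sup_{|v|\le t}\Big|\frac1{n_1}\sum_{i\in\mathcal D_1}\{l_i(v)-El_i(v)\}\Big|
\le4Mt\,E\Big|\frac1{n_1}\sum_{i\in\mathcal D_1}\varepsilon_ix_i\Big|\le Ct\sqrt{k/n_1}.
\]
Monotonicity makes $-J$ positive semidefinite. By Assumptions \ref{a2}, \ref{a3} and \ref{a5} and the sub-Gaussian moment bounds,
\[
El_i(v)\ge\frac{|v|^2}{2M}-C|v|^{1+\min(s',2)}\ge\frac{|v|^2}{4M}
\]
for small $|v|$. Suppose that $k/n_1\to0$, and take $t=A\sqrt{k/n_1}$ for a fixed $A$. For large $n$, the empirical loss difference is positive on the sphere $|v|=t$ with probability at least $1-C/A$. By convexity, minimizers then exist and lie inside this sphere. Hence $|\widetilde\beta-\beta^0|^2=O_p(k/n_1)$.

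Finally, let $q_n=(k\log n/n^{1-1/s})^{1/3}\to0$. Take $n_1=\lceil q_nn\rceil$ and $k_n=k/q_n^2$. Then $k/n_1\to0$ and $n|\widetilde\beta-\beta^0|^2=O_p(k/q_n)=o_p(k_n)$. Also $k_n\log n=q_nn^{1-1/s}$. Part (a) applies, and $n_2/n\to1$. \qed

\end{document}
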